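\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{subsection}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Ly}{\mathcal L}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
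\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\tr}{tr}

\title[Exact Berry--Esseen exponents for Bernoulli random fields]
{Exact Berry--Esseen exponents for Bernoulli random fields under
near-epoch dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider stationary functionals of an i.i.d. field on $\Z^d$ with a
moment of order $p>2$. Dependence is controlled only through the error of
approximation by functionals of range $m$, which is $O(m^{-d/2-\alpha})$
in $\mathbb L^2$, $\alpha>0$, and at most a given power of $m$ in
$\mathbb L^p$. For standardized sums over cubes with nondegenerate
variance, we find the exact worst-case exponent of the rate in the central
limit theorem, in every dimension. For $d\geq 2$ the upper bound holds for
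all finitely supported weights with nondegenerate variance, in terms of a
Lyapunov ratio. The proof averages over translates of the weights, and the
bound fails without stationarity.
\end{abstract}
\maketitle

\section{Introduction and main results}

\subsection{Goal of the paper}

Let $(X_i)_{i\in\Z^d}$ be centered random variables and let
$b=(b_i)_{i\in\Z^d}$ be a nonzero, finitely supported family of real
weights. Write $|b|_q$ for its $\ell^q$-norm and $\Phi$ for the standard
normal distribution function, and put
\[
 S(b):=\sum_{i}b_iX_i,\qquad
 \Delta(b):=\sup_{x\in\R}
 \Big|\PP\Big\{\frac{S(b)}{\norm{S(b)}_2}\leq x\Big\}-\Phi(x)\Big|,\qquad
 \Ly_q(b):=\frac{|b|_q^q}{|b|_2^q}.
\]
For nondegenerate i.i.d. variables with a moment of order $q\in(2,3]$, the
Berry--Esseen theorem gives
\begin{equation}\label{eq:BE}
 \Delta(b)\leq C\Ly_q(b);
\end{equation}
see \cite{Petrov}. When $b$ is the indicator of a finite set $\Lambda$,
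the Lyapunov ratio $\Ly_q(b)$ equals $|\Lambda|^{1-q/2}$. We ask for which
$q$ the bound \eqref{eq:BE} remains true in the following class.

\begin{Definition}
A Bernoulli random field is a family $X_i=f((\eps_{i-j})_{j\in\Z^d})$,
$i\in\Z^d$, where the innovations $\eps_j$ are i.i.d. and $f$ is
measurable and real valued.
\end{Definition}

Central limit theorems for such fields are proved in \cite{EVW,KVW}.
Giraudo \cite{Giraudo} obtained rates for weighted sums. He replaces $X_i$
by its conditional expectation given the innovations within distance $m$,
applies the theorem of Chen and Shao \cite{ChenShao} for $m$-dependent
fields, and controls the remainder by a moment inequality. For sums over
sets, the resulting exponent is always smaller than that of the
independent case. His bound is applied to finitary factors in \cite{BKP}.
Sums with several scales of local dependence are treated by Fischer
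\cite{Fischer}. Berry--Esseen bounds under near-epoch dependence are also
the subject of the preprint \cite{NED}, with which we do not attempt a
comparison.

More is known for unweighted sums in dimension one
\cite{Jirak16,Jirak23,Jirak26}. Let $\delta_{r,p}$ denote the physical
dependence measure \cite{Wu} at lag $r$. Jirak \cite{Jirak26} obtains the
rate $n^{1-p/2}$, $2<p\leq3$, when $\sum_r r^{a}\delta_{r,p}<\infty$ with
$a=1/2$. He shows that $a\geq p/2-1$ is necessary and leaves the range
$p/2-1\leq a<1/2$ open for the Kolmogorov distance.

Here we assume nothing about the effect of a single innovation beyond what
the error of the finite range approximation implies. We determine the
exact exponent of the rate in terms of the decay of this error in
$\mathbb L^2$ and in $\mathbb L^p$. This includes the regimes in which the
rate of the independent case is not attained.

The main difficulty is that a perturbation of size $h$ in $\mathbb L^2$
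can move a distribution function by $h^{2/3}$, and this loss does occur
for nonstationary arrays (Example~\ref{ex:nonstationary}). We show that
stationarity removes it. When the weights are translated, the long range
part of the sum stays below a fixed random variable, whereas the short
range part moves enough to spend little time near any given level.

Subsection~\ref{sub:background} introduces the dependence coefficients.
The results are stated and compared with earlier ones in
Subsection~\ref{sub:results}, and proved in Section~\ref{sec:proofs}.

\subsection{Background}\label{sub:background}

We use the following notations.
\begin{enumerate}[label=(N.\arabic*)]
\item For a vector $x$, $|x|$ is its supremum norm, and distances refer to
this norm. For a finite set $E$, $|E|$ is its cardinality. We put
$\Lambda_n:=\{1,\dots,n\}^d$ and $\beta^-:=\max\{-\beta,0\}$.
\item All weights are finitely supported. We write
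$|c|_{q,E}:=|c\one_E|_q$ and $(\tau_sc)_i:=c_{i-s}$.
\item For $E\subset\Z^d$, $\F(E)$ is the $\sigma$-algebra generated by
$\eps_j$, $j\in E$.
\item We set $X_i^{(m)}:=\E[X_i\mid \eps_j,\ |j-i|\leq m]$. The
coefficients of near-epoch dependence are
\[
 \theta_p(m):=\norm{X_0-X_0^{(m)}}_p .
\]
\end{enumerate}
The variance is called nondegenerate, with constant $\sigma_0>0$, if
\begin{equation}\label{eq:var}
 \norm{S(b)}_2\geq\sigma_0|b|_2 .
\end{equation}

Let us recall the main theorem of \cite{Giraudo}. Let $p>2$,
$p':=\min\{p,3\}$ and $X_{0,j}:=X_0^{(j)}-X_0^{(j-1)}$. The dependence
assumption is that, for some $\alpha,\beta>0$,
\begin{equation}\label{eq:Giraudo}
 \sum_{j\geq1}j^{d/2+\alpha}\norm{X_{0,j}}_2<\infty,\qquad
 \sum_{j\geq1}j^{d(1-1/p)+\beta}\norm{X_{0,j}}_p<\infty .
\end{equation}
The weights are asymptotically translation invariant, and
$\sigma^2:=\sum_j\Cov(X_0,X_j)$ converges absolutely and is positive. The
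Kolmogorov distance between $S(b)/|b|_2$ and the centered normal law of
variance $\sigma^2$ is then bounded by a constant times
\begin{equation}\label{eq:Giraudobound}
 m^{(p'-1)d}\Ly_{p'}(b)+m^{-\alpha p/(p+1)}
 +\big(m^{-\beta}|b|_p/|b|_2\big)^{p/(p+1)},
\end{equation}
where $m$ is a positive power of $|b|_2$, plus a term which accounts for
the difference of the variances. By the triangle inequality,
\eqref{eq:Giraudo} implies
\begin{equation}\label{eq:class}
 \theta_2(m)=O\big(m^{-d/2-\alpha}\big),\qquad
 \theta_p(m)=O\big(m^{-d(1-1/p)-\beta}\big).
\end{equation}

\subsection{Main results}\label{sub:results}

We begin with the general upper bound.

\begin{Theorem}\label{thm:main}
Let $q\in(2,3]$ and let $(X_i)_{i\in\Z^d}$ be a centered Bernoulli random
field such that
\begin{equation}\label{eq:Theta}
 \Theta:=\norm{X_0}_q+\sum_{k\geq0}\Big(2^{kd(q-1)/2}\theta_2(2^k)
 +2^{kd(1-1/q)}\theta_q(2^k)\Big)<\infty .
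\end{equation}
Let $b$ satisfy \eqref{eq:var} and put $N:=\Ly_q(b)^{-2/(q-2)}$.
\begin{enumerate}[label=(\roman*)]
\item If $d\geq2$, then
\begin{equation}\label{eq:main}
 \Delta(b)\leq C\Ly_q(b)\Big(1+(\log N)^D
 \sum_{k:\,2^{kd}\geq\sqrt N}2^{kd(q-1)/2}\theta_2(2^k)\Big),
\end{equation}
where $D$ depends only on $d,q$, and $C$ only on $d,q,\Theta,\sigma_0$. In
particular, \eqref{eq:BE} holds, with a constant depending only on the
field, $q$ and $\sigma_0$, if moreover
$\theta_2(m)=O(m^{-d(q-1)/2-\eta})$ for some $\eta>0$.
\item The same is true if $d=1$ and $b=\one_{\Lambda_n}$, provided that
\eqref{eq:var} holds for all the weights $\one_{\Lambda_s}$, $s\geq1$.
\item If $d=1$ and $\theta_2(m)=O(m^{-1/2-\alpha})$ for some
$\alpha>3(q-2)/4$, then \eqref{eq:BE} holds for all $b$ satisfying
\eqref{eq:var}, with a constant depending only on the field, $q$ and
$\sigma_0$.
\end{enumerate}
\end{Theorem}

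The proviso in (ii) holds for some $\sigma_0$ as soon as
$\liminf_n n^{-1}\E S(\one_{\Lambda_n})^2>0$, because
$S(\one_{\Lambda_s})=0$ would imply $S(\one_{\Lambda_{js}})=0$ for all
$j$. Under the assumptions of \cite{Giraudo}, the theorem takes the
following form.

\begin{Corollary}\label{cor:Giraudo}
Let $(X_i)$ be a centered Bernoulli random field with a moment of order
$p>2$ which satisfies \eqref{eq:Giraudo}, or only \eqref{eq:class}, with
$\alpha,\beta>0$. Let $\sigma>0$ and $2<q\leq p'$. Assume that
$q<2+2\alpha/d$ if $d\geq2$, and that $q<2+4\alpha/3$ if $d=1$. There is a
constant $C$ such that, for all $b$,
\[
 \sup_{x\in\R}\Big|\PP\Big\{\frac{S(b)}{|b|_2}\leq x\Big\}
 -\Phi\Big(\frac x\sigma\Big)\Big|
 \leq C\Big(\Ly_q(b)+\Big|\frac{\E S(b)^2}{|b|_2^2}-\sigma^2\Big|\Big).
\]
\end{Corollary}

This improves on \eqref{eq:Giraudobound} for all values of the parameters.
Indeed, \eqref{eq:Giraudobound} is at least $\Ly_{p'}(b)^{\vartheta}$,
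where
$\vartheta=\alpha p/(\alpha p+d(p'-1)(p+1))<\min\{1,\alpha/d\}$. On the
other hand $\Ly_q(b)\leq\Ly_{p'}(b)^{(q-2)/(p'-2)}$ by H\"older's
inequality, and $q$ can be chosen with $(q-2)/(p'-2)>\vartheta$. For
instance, take $d\geq2$, $p=3$, $b=\one_\Lambda$ and $\alpha$ slightly
above $d/2$. Then \eqref{eq:Giraudobound} is at best about
$|\Lambda|^{-3/38}$, and the corollary replaces it by $|\Lambda|^{-1/2}$.

We now give the exact exponent for the classes \eqref{eq:class}, and we
allow negative $\beta$. The range of $\beta$ below is no restriction. At
its lower end the condition on $\theta_p$ is void. Above its upper end
$\alpha$ can be increased, since $\theta_2\leq\theta_p$.

\begin{Theorem}\label{thm:exact}
Let $d\geq1$, $p>2$, $\alpha>0$ and
$-d(1-1/p)\leq\beta\leq\alpha-d(1/2-1/p)$. Put
\begin{equation}\label{eq:rho}
 \varrho:=\min\Big\{\frac12,\ \frac\alpha d,\
 \frac{(p-2)\alpha}{2\alpha+p\beta^-}\Big\}.
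\end{equation}
Let $\mathcal C$ be the class of centered Bernoulli random fields with
$X_0\in\mathbb L^p$ which satisfy \eqref{eq:class}.
\begin{enumerate}[label=(\roman*)]
\item Let the field belong to $\mathcal C$. If $d\geq2$ and
$2<q<2+2\varrho$, then \eqref{eq:BE} holds uniformly over the weights
satisfying \eqref{eq:var}. For every $d\geq1$, if all the weights
$\one_{\Lambda_n}$ satisfy \eqref{eq:var}, then
\[
 \Delta(\one_{\Lambda_n})=O\big(|\Lambda_n|^{-\varrho+\eta}\big)
 \quad\text{for every }\eta>0 .
\]
\item There are a field in $\mathcal C$, for which all weights satisfy
\eqref{eq:var} with $\sigma_0=1$, and $\kappa>0$ such that
\[
 \Delta(\one_{\Lambda_n})\geq\kappa|\Lambda_n|^{-\varrho}(\log n)^{-2p}
 \quad\text{for all large $n$ of the form }2^k .
\]
\end{enumerate}
\end{Theorem}

For $\beta\geq0$ the exponent is $\min\{1/2,\,p/2-1,\,\alpha/d\}$. If
nothing is assumed on $\theta_p$, it is
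$\min\{1/2,\,\alpha/d,\,(p-2)\alpha/(2\alpha+d(p-1))\}$. Taking $p=q$ in
(ii) shows that, for every $q\in(2,3]$, neither of the exponents
$d(q-1)/2$ and $d(1-1/q)$ in \eqref{eq:Theta} can be lowered.

\begin{Remark}
Three points are not settled here. For general weights in dimension one,
the threshold in Theorem~\ref{thm:main}~(iii) does not match the lower
bound. We do not know whether the logarithm in \eqref{eq:main} is needed.
Finally, optimality is proved for the classes \eqref{eq:class}, and not
for the smaller classes \eqref{eq:Giraudo}.
\end{Remark}

\begin{Example}[Stationarity is needed]\label{ex:nonstationary}
Let the $\eps_i$ be standard normal, $d/2<\alpha<3d/4$ and
$h:=n^{-2\alpha/3}$. Put $W:=n^{-d/2}\sum_{i\in\Lambda_n}\eps_i$ and
$X_i:=\eps_i-n^{-d/2}W\one_{\{|W|\leq h\}}$ for $i\in\Lambda_n$. The
variable $X_i-X_i^{(m)}$ vanishes for $m\geq n$. For every $m$, its norm
is $O(n^{-d/2-\alpha})$ in $\mathbb L^2$ and $O(n^{-d/2-8\alpha/9})$ in
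$\mathbb L^3$. Hence the decay conditions under which
Theorem~\ref{thm:main} gives the rate $n^{-d/2}$ hold uniformly in $i$ and
$n$. Yet $\sum_{i\in\Lambda_n}X_i$ has an atom of order $h$, which is much
larger than $n^{-d/2}$.
\end{Example}

\begin{Example}[Finitary factors]
Suppose that $X_0$ is bounded and centered and that, for a random variable
$R$ and each $m$, it coincides on $\{R\leq m\}$ with a function of
$(\eps_j)_{|j|\leq m}$. Then
$\theta_p(m)\leq4\norm{X_0}_\infty\PP\{R>m\}^{1/p}$. If $d\geq2$ and
$\E R^u<\infty$ for some $u>2d$, we get
$\Delta(\one_\Lambda)\leq C|\Lambda|^{-1/2}$ for all finite sets
satisfying \eqref{eq:var}. In comparison, Theorem~2.6 of \cite{BKP} gives
$\max\{n^{-d/2+\eta},n^{-1}\}$ on cubes, under moments of $R$ whose order
tends to infinity as $\eta\to0$. That result uses the limiting variance
and covers more general observables.
\end{Example}

Let us finally compare with conditions on the physical dependence measure.
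Recall that $\delta_{j,p}$ is the $\mathbb L^p$-norm of the change of
$X_0$ when $\eps_{-j}$ is resampled. Burkholder's inequality gives
$\theta_p(m)^2\leq C\sum_{|j|>m}\delta_{j,p}^2$. So for $2<p\leq3$, parts
(i) and (ii) of Theorem~\ref{thm:main} yield \eqref{eq:BE} with $q=p$
whenever $\delta_{j,p}=O(|j|^{-d-\alpha})$ with $\alpha>d(p/2-1)$. For
$d=1$ this answers the question of \cite{Jirak26} for all $a>p/2-1$, in
the case of nonincreasing coefficients and of a function $f$ which does
not depend on time.

Our assumptions are strictly weaker than such a decay of $\delta_{j,p}$.
With independent signs $\eps_j$, the field
$X_i=\eps_i+\sum_{k\geq0}2^{-k(d/2+\alpha)}\prod_{|j-i|\leq2^k}\eps_j$ has
$\theta_p(m)=O(m^{-d/2-\alpha})$ for all $p$, whereas $\delta_{j,2}$ is of
order $|j|^{-d/2-\alpha}$. For $d=1$ and $1/2<\alpha\leq1$ we obtain the
rate $n^{-1/2}$, although $\sum_r\sqrt r\,\delta_{r,2}$ diverges.

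\section{Proofs}\label{sec:proofs}

\subsection{Tools}

In (T.2)--(T.4), $\xi$ is a random vector of $\R^\ell$, $\ell\in\{1,2\}$,
with characteristic function $\varphi$, and primes denote independent
copies.
\begin{enumerate}[label=(T.\arabic*)]
\item\label{T:smooth} Esseen's smoothing inequality \cite{Petrov}: if a
real random variable $\xi$ has characteristic function $\varphi$, then for
$v,T>0$,
\[
 \sup_x|\PP\{\xi\leq x\}-\Phi(x/v)|\leq
 C\int_0^T\frac{|\varphi(t)-e^{-v^2t^2/2}|}{t}\,dt+\frac C{vT}.
\]
\item\label{T:conc} Esseen's concentration inequality \cite{Esseen}: for
all $x$ and $r>0$,
$\PP\{|\xi-x|\leq r\}\leq Cr^\ell\int_{|t|\leq1/r}|\varphi(t)|\,dt$.
\item\label{T:rev} We have
$\int_{|t|\leq T}|\varphi(t)|^2dt\leq CT^\ell\,\PP\{|\xi-\xi'|\leq1/T\}$.
This is Parseval's formula for the function $\prod_l(1-T|x_l|)_+$, whose
Fourier transform is nonnegative and of order $T^{-\ell}$ on
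$\{|t|\leq T\}$.
\item\label{T:pert} Suppose that $\PP\{|\xi-x|\leq r\}\leq Ar^\ell$ for
all $x$ and all $r\geq r_0$. Then for any random vector $\zeta$ and any
$r\geq0$,
\[
 \PP\{|(\xi+\zeta)-(\xi'+\zeta')|\leq r\}
 \leq2\PP\{|\xi-\xi'|\leq r+2|\zeta|\}
 \leq2A\,\E(r+r_0+2|\zeta|)^\ell .
\]
The first inequality follows by symmetry. The second holds because $\xi'$
is independent of $(\xi,\zeta)$.
\item\label{T:group} Consider a finitely supported measure on $\Z^\ell$,
$\ell\leq d$, of mass at least $h$, whose atoms do not exceed
$h':=h/(2\cdot16^dj)$. Then there are $j$ sets of mass at least $h'$ at
mutual distances at least $16$. Indeed, some residue class modulo $16$ has
mass at least $2jh'$, and in it we form greedily $j$ sets with masses in
$[h',2h')$.
\end{enumerate}

Until the end of Subsection~\ref{sub:proofmain} we assume
\eqref{eq:Theta}. The positive constants $C$ and $\kappa$ depend only on
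$d,q,\Theta,\sigma_0$, and the exponent $D$ only on $d,q$. Their values
may change from line to line.

\subsection{Sums with several scales of dependence}

We decompose the field over dyadic scales; compare
\cite{LXW,Giraudo,Fischer,Jirak26}. Put $V_k:=2^{kd}$,
$Y_{0,i}:=X_i^{(1)}$ and $Y_{k,i}:=X_i^{(2^k)}-X_i^{(2^{k-1})}$ for
$k\geq1$, and
\[
 \omega_k:=V_k^{(q-1)/2}\norm{Y_{k,0}}_2,\qquad
 \gamma_k:=\omega_k+V_k^{1-1/q}\norm{Y_{k,0}}_q .
\]
Since $\norm{Y_{k,0}}_u\leq\theta_u(2^{k-1})$ for $k\geq1$ and
$u\in\{2,q\}$, we have $\sum_k\gamma_k\leq C$.

Let $\D_k$ be the partition of $\Z^d$ into the cubes
$2^k(z+[0,1)^d)\cap\Z^d$, $z\in\Z^d$, called cubes of level $k$. For
$Q\in\D_k$, let $Q^{[j]}$ be the set of sites within distance $j2^k$ of
$Q$. It is a union of $(2j+1)^d$ cubes of level $k$. By H\"older's
inequality,
\begin{equation}\label{eq:holder}
 V_k^{1-q/2}|c|_{2,Q^{[5]}}^q\leq C|c|_{q,Q^{[5]}}^q .
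\end{equation}

A \emph{multiscale sum of depth $K$ dominated by $c$} is a sum
$F=\sum_{k\leq K}\sum_{Q\in\D_k}F_Q$, where $F_Q$ is centered and
$\F(Q^{[1]})$-measurable, and
\[
 \norm{F_Q}_2\leq\omega_kV_k^{1-q/2}|c|_{2,Q},\qquad
 \norm{F_Q}_q\leq\gamma_k|c|_{q,Q}\qquad(Q\in\D_k).
\]
By the triangle and H\"older inequalities, an example is
\[
 S_K(c):=\sum_ic_iX_i^{(2^K)}=\sum_{k\leq K}\sum_{Q\in\D_k}Z_Q(c),
 \qquad Z_Q(c):=\sum_{i\in Q}c_iY_{k,i}.
\]
A \emph{subsum in $E$} is the sum of the $F_Q$ over a family of cubes
contained in $E$.

\begin{Lemma}\label{lem:moments}
Let $B$ and $U$ be subsums in $E$ of two multiscale sums dominated by $c$.
Assume that all the cubes occurring in $U$ have level $k$. Then
\begin{equation}\label{eq:L2}
 \norm B_2\leq C|c|_{2,E},\qquad
 \norm U_2\leq C\omega_kV_k^{1-q/2}|c|_{2,E}.
\end{equation}
If $E=R^{[5]}$ with $R\in\D_k$, then
\begin{equation}\label{eq:mixed}
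 \E\big[|U||B|^{q-1}\big]\leq C\gamma_k|c|_{q,E}^q .
\end{equation}
\end{Lemma}

\begin{proof}
Split each level into $3^d$ classes according to $z$ modulo $3$. The terms
of a class are independent, which gives \eqref{eq:L2}.

Let $(\xi_j)$ be the terms of $B$ in one class of level $l$, and put
$h:=\gamma_l|c|_{2,E}$, so that $\sum\E\xi_j^2\leq h^2$. Write
$\xi_j=\xi_j'+\xi_j''$ with $\xi_j':=\xi_j\one_{\{|\xi_j|\leq h\}}$. Then
$|\sum\E\xi_j'|=|\sum\E\xi''_j|\leq h$, and expanding the fourth moment
gives $\norm{\sum\xi_j'}_4\leq Ch$. Since $\sum\PP\{\xi_j''\neq0\}\leq1$,
H\"older's inequality gives
$\sum\E|\xi_j''|\leq(\sum\E|\xi_j|^q)^{1/q}$. Rosenthal's inequality for
nonnegative variables \cite{Rosenthal} now yields
\[
 \Big\|\sum|\xi_j''|\Big\|_q\leq
 C\sum\E|\xi_j''|+C\Big(\sum\E|\xi_j|^q\Big)^{1/q}
 \leq C\gamma_l|c|_{q,E}.
\]
Summing over classes and levels, we get $B=B'+B''$ with
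$\norm{B'}_4\leq C|c|_{2,E}$ and $\norm{B''}_q\leq C|c|_{q,E}$. As
$2(q-1)\leq4$,
\[
 \E\big[|U||B|^{q-1}\big]\leq
 C\norm U_2\norm{B'}_4^{q-1}+C\norm U_q\norm{B''}_q^{q-1}.
\]
If $E=R^{[5]}$, then $U$ has at most $11^d$ terms, so
$\norm U_q\leq C\gamma_k|c|_{q,E}$. We conclude by \eqref{eq:L2} and
\eqref{eq:holder}.
\end{proof}

In particular, by \eqref{eq:L2} and martingale convergence,
\begin{equation}\label{eq:tail}
 \norm{S_k(c)}_2+\norm{S(c)}_2\leq C|c|_2,\qquad
 \norm{S(c)-S_k(c)}_2\leq C|c|_2\sum_{l>k}\omega_lV_l^{1-q/2}.
\end{equation}

The next lemma is an approximate integration by parts formula in the
manner of Stein and Tikhomirov \cite{Tikhomirov}. Stein's method is also
combined with a dyadic decomposition in \cite{Fischer,Jirak26}. It matters
for us that $G$ may differ from $F$.

\begin{Lemma}\label{lem:ibp}
Let $F$ and $G$ be multiscale sums of depth $K$ dominated by $c$, where
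$|c|_2\leq3$. Put
$\rho(t):=\sup_{P\in\D_K}\norm{\E[e^{\ii tF}\mid\F(P^{[6]})]}_\infty\leq1$.
Then for all real $t$,
\[
 \big|\E[Ge^{\ii tF}]-\ii t\,\E[GF]\,\E e^{\ii tF}\big|
 \leq C|c|_q^q\,(|t|^{q-1}+t^2)\rho(t).
\]
\end{Lemma}

\begin{proof}
For $R\in\D_k$ and $k\leq l\leq K$, let $R_l$ be the cube of level $l$
which contains $R$. Define
\begin{gather*}
 U_R:=\sum_{Q\in\D_k,\,Q\subset R^{[3]}}F_Q,\qquad
 H_R:=\sum_{k<l\leq K}U_{R_l},\\
 B_R^j:=\sum_{l\leq k}\ \sum_{Q\in\D_l,\,Q\subset R^{[j]}}F_Q,\qquad
 G_R^<:=\sum_{Q\subsetneq R}G_Q .
\end{gather*}
For $j\in\{3,5\}$,
\begin{equation}\label{eq:indep}
 F-H_R-B_R^j\text{ is independent of }\F(R^{[j-1]}).
\end{equation}
Indeed, let $Q$ be a remaining cube, of level $l$. The distance from
$Q^{[1]}$ to $R$ exceeds $(j-1)2^k$ if $l\leq k$, and it exceeds
$2\cdot2^l\geq4\cdot2^k$ if $l>k$.

For $Q\in\D_k$ we have the telescoping identity
\[
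 e^{\ii tF}=e^{\ii t(F-H_Q)}+\sum_{k<l\leq K}
 \big(1-e^{-\ii tU_{Q_l}}\big)e^{\ii t(F-H_{Q_l})},
\]
and $\E[G_Qe^{\ii t(F-H_Q-B_Q^3)}]=0$ by \eqref{eq:indep}. Multiplying the
identity by $G_Q$ and summing over $Q$ gives
\[
 \E[Ge^{\ii tF}]=\sum_R\E\big[\xi_Re^{\ii t(F-H_R)}\big],\qquad
 \xi_R:=G_R\big(1-e^{-\ii tB_R^3}\big)+G_R^<\big(1-e^{-\ii tU_R}\big),
\]
where $R$ runs over the cubes of level at most $K$. Differentiation at
$t=0$ gives $\E[GF]=\sum_R\E\zeta_R$, where
$\zeta_R:=G_RB_R^3+G_R^<U_R$. The variable $\zeta_R$ is
$\F(R^{[4]})$-measurable, hence independent of $F-H_R-B_R^5$. Therefore
the difference to be estimated equals $\sum_R\E[\chi_Re^{\ii tF}]$, with
\[
 \chi_R:=(\xi_R-\ii t\zeta_R)e^{-\ii tH_R}
 +\ii t\zeta_R\big(1-e^{-\ii tB_R^5}\big)e^{-\ii tH_R}
 +\ii t(\E\zeta_R)\big(e^{-\ii t(H_R+B_R^5)}-1\big).
\]
As $\chi_R$ is $\F(R_K^{[6]})$-measurable, this difference has modulus at
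most $\rho(t)\sum_R\E|\chi_R|$.

By \eqref{eq:L2}, $\E|\zeta_R|\leq C\gamma_kV_k^{1-q/2}|c|_{2,R^{[3]}}^2$
for $R\in\D_k$. We use the elementary bounds
\[
 |1-e^{-\ii x}-\ii x|\leq C|x|^{q-1},\qquad
 |1-e^{\ii x}|\leq\min\{2|x|^{q-2},|x|\},\qquad
 |x||y|^{q-2}\leq|x|^{q-1}+|y|^{q-1}.
\]
Applying \eqref{eq:mixed} to the first two terms of $\chi_R$, and
\eqref{eq:L2} and \eqref{eq:holder} to the third, we find
\[
 \E|\chi_R|\leq C|t|^{q-1}\gamma_k|c|_{q,R^{[5]}}^q
 +t^2\,\E|\zeta_R|\,\E|H_R| .
\]
The first terms add up to at most $C|t|^{q-1}|c|_q^q$. For the second
ones,
\[
 \sum_R\E|\zeta_R|\,\E|H_R|
 \leq\sum_{l\leq K}\sum_{P\in\D_l}\E|U_P|\sum_{R\subsetneq P}\E|\zeta_R|
 \leq C\sum_{l\leq K}\sum_{P\in\D_l}\gamma_lV_l^{1-q/2}|c|_{2,P^{[3]}}^3 .
\]
Since $q\leq3$ and $|c|_2\leq3$, \eqref{eq:holder} bounds this by
$C|c|_q^q$.
\end{proof}

\subsection{The truncated sum}

From now on $b$ satisfies \eqref{eq:var} and $|b|_2=1$. We write
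$\Ly:=\Ly_q(b)=N^{1-q/2}$. Since $\Delta(b)\leq1$, we may assume that $N$
is larger than any given constant. The set of weights
\[
 \W:=\{w:\ |w|_2\leq1,\ |w|_q^q\leq\Ly\}
\]
is convex, symmetric and translation invariant, and it contains $b$.

Fix a level $k$ and a set $A\subset\Z^d$. Let $A^+$ and $A^{++}$ be the
sets of sites within distance $2^k$ and $2\cdot2^k$ of $A$. Let $S_k'(c)$
be obtained from $S_k(c)$ by replacing the innovations in $A^+$ by
independent copies, and put
\[
 \psi_{k,A}(c):=\E e^{\ii(S_k(c)-S_k'(c))}
 =\E\big|\E[e^{\ii S_k(c)}\mid\F(\Z^d\setminus A^+)]\big|^2\in[0,1].
\]
Factorizing a characteristic function by conditioning on part of the
innovations, as in (b) below, is a device used in \cite{Jirak16}.

\begin{Lemma}\label{lem:psi}
\begin{enumerate}[label=(\alph*)]
\item If $\psi_{k,A}(c)>7/8$ and $\psi_{k,A}(c')>7/8$, then
$\psi_{k,A}(c-c')>1/2$.
\item Let $A_1,\dots,A_j$ be at mutual distances larger than $6\cdot2^k$,
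and at distance larger than $3\cdot2^k$ from a possibly empty set $U$.
Then, almost surely,
\[
 \big|\E[e^{\ii S_k(c)}\mid\F(U)]\big|\leq\prod_{l}\psi_{k,A_l}(c)^{1/2}.
\]
\item If $w,c\in\W$ and $w$ is supported in $A$, then for all real $t$,
\[
 |t\Cov(S_k(w),S_k(c))|\,\psi_{k,A}(tc)\leq
 C\big(1+t^2(|w|_q^q+|c|_{q,A^{++}}^q)\big).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (a) follows from $1-\cos(x-y)\leq2(1-\cos x)+2(1-\cos y)$.

For (b), condition on the innovations outside $\bigcup_lA_l^+$. The sums
$S_k(c\one_{A_l^{++}})$ become independent and the rest of $S_k(c)$
becomes constant. So the modulus of the conditional characteristic
function is a product of $j$ factors. The $l$th factor has second moment
$\psi_{k,A_l}(c)$ and depends only on the innovations within distance
$3\cdot2^k$ of $A_l$. Hence the factors and $\F(U)$ are mutually
independent, and (b) follows.

For (c), apply Lemma~\ref{lem:ibp} to $G=S_k(w)$ and $F=S_k(c)-S_k'(c)$,
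taking as innovations the pairs formed by $\eps_j$ and its copy. Both sums
are dominated by $|w|+2|c|\one_{A^{++}}$. As $G$ is independent of
$S_k'(c)$, we have $\E[GF]=\Cov(S_k(w),S_k(c))$. It remains to note that
$\E|G|\leq C$ and $|t|^{q-1}\leq1+t^2$.
\end{proof}

We locate the variance of $S(b)$ by means of the measure
\[
 \mu(E):=\sum_{i\in E}|b_i\lambda_i|,\qquad\lambda_i:=\E[X_iS(b)].
\]
By \eqref{eq:tail} and duality, $\sum_i\lambda_i^2\leq C$. Together with
\eqref{eq:var} and H\"older's inequality, this gives
\begin{equation}\label{eq:mu}
 \sigma_0^2\leq\mu(\Z^d)\leq C,\qquad\mu(E)\leq C(|E|/N)^{1/2-1/q}.
\end{equation}
The weights $w^E_i:=|b_i|\operatorname{sgn}(\lambda_i)\one_E(i)$ belong to
$\W$, and $\Cov(S(w^E),S(b))=\mu(E)$. By \eqref{eq:tail},
\begin{equation}\label{eq:witness}
 \Cov(S_k(w^E),S_k(b))\geq\mu(E)-CV_k^{1-q/2}.
\end{equation}

Put $J:=\lceil(\log N)^2\rceil$ and $D_1:=4d/(1/2-1/q)$. Define $K$ and
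the truncated sum $W$ by
\[
 V_K\leq NJ^{-D_1}<V_{K+1},\qquad W:=S_K(b).
\]
For large $N$ we have $V_K\geq\sqrt N$ and
\begin{equation}\label{eq:K}
 \max_{Q\in\D_K}\mu(Q)\leq CJ^{-4d},\qquad
 V_K^{1-q/2}\leq CJ^D\Ly\leq J^{-2},\qquad
 \sigma_0/2\leq\norm W_2\leq C .
\end{equation}
Call a set $U$ \emph{small} if the sites within distance $4\cdot2^K$ of
$U$ have $\mu$-measure at most $\sigma_0^2/2$.

\begin{Proposition}\label{prop:W}
If $U$ is small, then for all real $x$ and all $r\geq\Ly$,
\begin{equation}\label{eq:conc}
 \PP\{|W-x|\leq r\mid\F(U)\}\leq Cr\quad\text{almost surely.}
\end{equation}
Moreover, $\sup_x|\PP\{W\leq x\}-\Phi(x/\norm W_2)|\leq C\Ly$.
\end{Proposition}

\begin{proof}
Let $1\leq j\leq J$. Restrict $\mu$ to the sites at distance more than
$4\cdot2^K$ from $U$, and apply \ref{T:group} to the masses of the cubes
of level $K$, as \eqref{eq:K} allows. We obtain $2j$ sets $A$, separated
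as in Lemma~\ref{lem:psi}~(b), with $\mu(A)\geq\kappa/j$. The sets
$A^{++}$ are disjoint, so at least $j$ of them satisfy
$|b|_{q,A^{++}}^q\leq\Ly/j$. For these, Lemma~\ref{lem:psi}~(c) with
$w=w^A$, together with \eqref{eq:witness} and \eqref{eq:K}, gives
\[
 \psi_{K,A}(tb)\leq C\big(j/|t|+|t|\Ly\big).
\]
For a small constant $\kappa_1$, the right hand side is at most $1/4$ if
$j\leq\kappa_1|t|$ and $|t|\leq\kappa_1/\Ly$. We take
$j=\min\{\lfloor\kappa_1|t|\rfloor,J\}$, the case $j=0$ being trivial.
Since $2^{-J}\leq\Ly^6$, Lemma~\ref{lem:psi}~(b) yields
\begin{equation}\label{eq:decay}
 \big|\E[e^{\ii tW}\mid\F(U)]\big|\leq2^{-j}\leq C(1+|t|)^{-6},
 \qquad|t|\leq\kappa_1/\Ly .
\end{equation}
By \ref{T:conc}, \eqref{eq:conc} follows for $r\geq\Ly/\kappa_1$, and
hence for $r\geq\Ly$.

Let $\varphi$ be the characteristic function of $W$ and $v:=\norm W_2$.
The sets $P^{[6]}$, $P\in\D_K$, are small by \eqref{eq:K}. So
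Lemma~\ref{lem:ibp} with $F=G=W$ and \eqref{eq:decay} give
$|\varphi'(t)+v^2t\varphi(t)|\leq C\Ly(1+t)^{-4}$ for
$0\leq t\leq\kappa_1/\Ly$. On this interval,
\[
 |\varphi(t)-e^{-v^2t^2/2}|\leq
 C\Ly\int_0^te^{-v^2(t^2-u^2)/2}(1+u)^{-4}du\leq C\Ly\min\{t,t^{-2}\},
\]
and we conclude by \ref{T:smooth}.
\end{proof}

\subsection{Joint concentration of two translates}

Call a cube $Q$ of level larger than $K$ \emph{heavy} if
$\mu(Q^{[3]})>\sigma_0^2/4$, and \emph{light} otherwise. By \eqref{eq:mu},
a heavy cube satisfies $|Q|\geq\kappa N$, and each level contains at most
$C$ heavy cubes. Put $W_s:=S_K(\tau_sb)$.

The next proposition bounds the second moment of the time which
$s\mapsto W_s$ spends near a level. It is an analogue of Berman's
criterion for square integrable local times \cite{Berman}. The treatment
of level sets in Step~2 is in the spirit of Hal\'asz \cite{Halasz}.

\begin{Proposition}\label{prop:two}
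In cases (i) and (ii) of Theorem~\ref{thm:main}, for each heavy cube $Q$
there is an integer $L\geq1$ with $L^d\leq C|Q|$ such that, for all real
$x$ and all $r\geq\Ly$,
\begin{equation}\label{eq:two}
 \frac1{L^d}\sum_{|s|<L}\PP\{|W-x|\leq r,\ |W_s-x|\leq r\}
 \leq CJ^Dr^2\Big(\frac{|Q|}N\Big)^{q-2}.
\end{equation}
\end{Proposition}

In both cases we shall have $L^d\geq\kappa N$. By \eqref{eq:conc}, the
term $s=0$ then contributes at most $Cr/N\leq Cr^2$, so we only consider
$s\neq0$.

\begin{proof}[Proof for $d\geq2$]
Let $Q_0:=Q^{[3]}$ and let $L$ be its side, so that $\mu(Q_0)\geq\kappa$
and $y:=L^d/N\geq\kappa$. Put $T:=1/\Ly$ and $a:=J^{-2}$. For large $N$ we
have $(7/8)^{J/2}\leq T^{-2}$. For a level $k$ and a set $A$, define the
seminorm
\[
 [c]_{k,A}:=\sup\big\{|\Cov(S_k(w),S_k(c))|:\
 w\in\W\text{ supported in }A\big\}.
\]
It increases with $A$, and it satisfies $[c]_{k,A}\leq C|c|_2$ and
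$[\tau_sc]_{k,A+s}=[c]_{k,A}$. If $c=tb+t'\tau_sb$, then
$c\in(|t|+|t'|)\W$. Hence Lemma~\ref{lem:psi}~(c) gives
\begin{equation}\label{eq:key}
 [c]_{k,A}\,\psi_{k,A}(c)\leq C\big(1+\Ly(t^2+t'^2)\big).
\end{equation}

\smallskip\noindent\emph{Step 1: translation moves $b$.} Suppose that
$0<|s|\leq2L$, $A+s=A$ and $[b]_{k,A\cap Q_0}\geq a$. We claim that
\begin{equation}\label{eq:step1}
 [tb+t'\tau_sb]_{k,A}\geq\kappa a^3\frac{|s|}L\max\{|t|,|t'|\}.
\end{equation}
The map $\tau_s$ preserves the seminorm. Changing $s$ into $-s$ if
necessary, it suffices to treat $c=b-z\tau_sb$ with $|z|\leq1$. From
$b-z^j\tau_{js}b=\sum_{l=0}^{j-1}z^l\tau_{ls}c$ we get, for each $j\geq1$,
\[
 a\leq j[c]_{k,A}+[\tau_{js}b]_{k,Q_0}.
\]
The last term is at most the $\ell^2$-norm, on $Q_0-js$, of the sequence
$\Cov(X_i^{(2^k)},S_k(b))$, whose full $\ell^2$-norm is at most $C$. When
$j$ runs over the multiples of $\lceil L/|s|\rceil$, the cubes $Q_0-js$
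are disjoint. So this term is at most $a/2$ for some
$1\leq j\leq Ca^{-2}L/|s|$, which proves \eqref{eq:step1}.

\smallskip\noindent\emph{Step 2: area of a level set.} Let $A,A'$ be two
sets and put $[c]:=\max\{[c]_{k,A},[c]_{k,A'}\}$. Assume that $[b]\geq a$,
and let $v:=\inf_{z\in\R}[\tau_sb-zb]\leq C$. Let $\B$ be the set of
$(t,t')\in[-T,T]^2$ for which both $\psi_{k,A}$ and $\psi_{k,A'}$ exceed
$7/8$ at $tb+t'\tau_sb$. We claim that
\begin{equation}\label{eq:step2}
 \Leb(\B)\leq Ca^{-4}\min\{v^{-2},T\}.
\end{equation}
Let $(t,t')$ be the difference of two points of $\B$, and let
$c:=tb+t'\tau_sb$. By Lemma~\ref{lem:psi}~(a) and \eqref{eq:key}, there is
a constant $C_1\geq1$ such that
\[
 \max\big\{v|t'|,\ a|t|-C_1|t'|\big\}\leq[c]
 \leq C_1+C_1\Ly(t^2+t'^2).
\]
Suppose that $|t|\leq\kappa_2aT$ and $|t'|\leq\kappa_2a^2vT$. If
$a|t|\geq2C_1|t'|$, then $|t'|\leq|t|$ and
$\Ly(t^2+t'^2)\leq2\kappa_2a|t|\leq4\kappa_2[c]$. Otherwise
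$\Ly(t^2+t'^2)\leq Ca^{-2}\Ly t'^2\leq C\kappa_2v|t'|\leq C\kappa_2[c]$.
For a small constant $\kappa_2$, we get $[c]\leq2C_1$ in both cases.

Assume that $v>0$. The condition $[c]\leq2C_1$ forces $|t'|\leq2C_1/v$,
and for each $t'$ it confines $t$ to an interval of length $4C_1/a$. So a
rectangle with sides $\kappa_2aT$ and $\kappa_2a^2vT$ meets $\B$ in a set
of area at most $C/(av)$. The square $[-T,T]^2$ is covered by
$Ca^{-3}v^{-1}$ such rectangles, which gives the first bound in
\eqref{eq:step2}. For any $v\geq0$, the case $t'=0$ shows that a
horizontal segment of length $\kappa_2aT$ meets $\B$ in a set of diameter
at most $2C_1/a$. This gives the second bound.

\smallskip\noindent\emph{Step 3: an $\mathbb L^2$ bound.} Let $\varphi_s$
be the characteristic function of $(W,W_s)$. We claim that, for
$0<|s|<L$,
\begin{equation}\label{eq:step3}
 \int_{[-T,T]^2}|\varphi_s|^2\leq CJ^D\frac{L^2}{|s|^2}(1+y)^{q-2}.
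\end{equation}
Put $M:=NJ^{-D_1}/(1+y)$. If $M^{1-q/2}>J^{-2}$, then
$T^2=N^{q-2}\leq J^D(1+y)^{q-2}$ and the claim is trivial. Otherwise,
choose $k$ with $V_k\leq M<V_{k+1}$. Then $0\leq k\leq K$ and, since
$d\geq2$,
\begin{equation}\label{eq:lowerlevel}
 V_k^{1-q/2}\leq CJ^{-2},\qquad
 V_k^{2-q}\leq CJ^D\Ly^2(1+y)^{q-2},\qquad
 L2^{k(d-1)}\leq NJ^{-D_1/2}.
\end{equation}

We cut $\Z^d$ into tubes parallel to $s$. Say $|s_1|=|s|$, and let
$\pi(i):=(i_l-i_1s_l/s_1)_{2\leq l\leq d}$. This map is $2$-Lipschitz and
$\pi(i+s)=\pi(i)$. Each tube $\pi^{-1}(2^k(z+[0,1)^{d-1}))$,
$z\in\Z^{d-1}$, contains at most $L2^{k(d-1)}$ sites of $Q_0$. By
\eqref{eq:mu} and \eqref{eq:lowerlevel}, these sites have $\mu$-measure at
most $CJ^{-2d}$. Thus \ref{T:group} provides unions of tubes
$A_1,\dots,A_J$, at mutual distances larger than $6\cdot2^k$, with
$\mu(A_j\cap Q_0)\geq\kappa/J$. By \eqref{eq:witness},
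$[b]_{k,A_j\cap Q_0}\geq a$.

Apply Step~2 with $A=A'=A_j$. By Step~1, $v\geq\kappa a^3|s|/L$. Outside
the union of the $J$ level sets, Lemma~\ref{lem:psi}~(b) bounds the
characteristic function of $\xi:=(S_k(b),S_k(\tau_sb))$ by $T^{-2}$ on
$[-T,T]^2$. So \ref{T:conc} gives
\[
 \sup_{z\in\R^2}\PP\{|\xi-z|\leq u\}\leq CJ^D\frac{L^2}{|s|^2}u^2,
 \qquad u\geq\Ly .
\]
Finally, $(W,W_s)=\xi+\zeta$ with $\E|\zeta|^2\leq CV_k^{2-q}$, by
\eqref{eq:tail}. Now \eqref{eq:step3} follows from \ref{T:rev},
\ref{T:pert} and \eqref{eq:lowerlevel}.

\smallskip\noindent\emph{Step 4: where $\varphi_s$ is not negligible.}
Consider the slabs $\{i:\ i_l\in2^K(z+[0,1))\}$, where $1\leq l\leq d$ and
$z\in\Z$. Call a slab rich if its intersection with $Q_0$ has
$\mu$-measure larger than $J^{-2}$. There are at most $CJ^2$ rich slabs in
each direction. The sites which lie in a rich slab in all $d$ directions
form at most $CJ^{2d}$ cubes of level $K$, so their measure is at most
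$CJ^{-2d}$. Hence in one direction, say the first, the slabs which are not
rich carry a mass at least $\kappa$ in $Q_0$. By \ref{T:group} and
\eqref{eq:witness}, there are unions $A_1,\dots,A_{2J}$ of such slabs, at
mutual distances larger than $6\cdot2^K$, with
$[b]_{K,A_j\cap Q_0}\geq a$. These sets do not depend on $s$.

Apply Step~2 with $k=K$, $A=A_j$ and $A'=A_j+s$, and denote the resulting
objects by $v_j(s)$ and $\B_{j,s}$. Put $\B_s:=\bigcup_j\B_{j,s}$. At a
point of $[-T,T]^2\setminus\B_s$, we have either $\psi_{K,A_j}\leq7/8$ for
at least $J$ indices, or $\psi_{K,A_j+s}\leq7/8$ for at least $J$ indices.
By Lemma~\ref{lem:psi}~(b),
\begin{equation}\label{eq:outside}
 |\varphi_s|\leq T^{-2}\quad\text{on }[-T,T]^2\setminus\B_s .
\end{equation}

Fix $j$ and the coordinate $s_1$. The seminorm $[\,\cdot\,]$ of Step~2 is
then fixed, it is invariant under $\tau_h$ whenever $h_1=0$, and
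$[\tau_sb]\geq a$. Let $s\neq s'$ have this first coordinate, with
$|s|,|s'|<L$, and put $h:=s-s'$. Suppose that
$\max\{v_j(s),v_j(s')\}<v\leq a/2$. Choose $z,z'$ with $[\tau_sb-zb]<v$
and $[\tau_{s'}b-z'b]<v$. Then $|z|\geq\kappa a$ and
$[zb-z'\tau_hb]<2v$, so Step~1 gives $v\geq\kappa a^4|h|/L$. As
$|h|\leq2L$, we conclude that in all cases
\[
 \max\{v_j(s),v_j(s')\}\geq\kappa a^4|s-s'|/L .
\]
Take for $s'$ a point where $v_j$ is minimal. Summing over the $s$ with
$|s|<L$ and the given first coordinate, we get
\[
 \sum_s\min\{v_j(s)^{-1},\sqrt T\}\leq
 \sqrt T+Ca^{-4}L\sum_{h\in\Z^{d-1},\,0<|h|\leq2L}\frac1{|h|}
 \leq Ca^{-4}L^{d-1}\log L,
\]
because $\sqrt T\leq N^{1/4}\leq CL^{d-1}$. We now use \eqref{eq:step2}
and $|s|\geq\max\{1,|s_1|\}$, and sum over $j$ and $s_1$:
\begin{equation}\label{eq:step4}
 \frac1{L^d}\sum_{0<|s|<L}\frac L{|s|}\Leb(\B_s)^{1/2}\leq CJ^D(\log L)^2 .
\end{equation}

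\smallskip\noindent\emph{Step 5: conclusion.} By \ref{T:conc},
\eqref{eq:outside} and the Cauchy--Schwarz inequality, the probability in
\eqref{eq:two} is at most
\[
 Cr^2\Big(4+\Leb(\B_s)^{1/2}
 \Big(\int_{[-T,T]^2}|\varphi_s|^2\Big)^{1/2}\Big).
\]
By \eqref{eq:step3} and \eqref{eq:step4}, the left hand side of
\eqref{eq:two} is at most $CJ^Dr^2(1+y)^{(q-2)/2}(\log L)^2$. Since
$(\log L)^2\leq CJ(1+y)^{(q-2)/2}$ and $1+y\leq C|Q|/N$, this proves
\eqref{eq:two}.
\end{proof}

\begin{proof}[Proof for $d=1$]
Here $b=n^{-1/2}\one_{\Lambda_n}$ and $N=n$. Let
$L:=\lfloor\kappa_3n\rfloor$, where $\kappa_3$ is a small constant. By
stationarity it suffices to consider $1\leq s<L$. We have
$W_s-W=\xi'-\xi$, where
\[
 \xi:=n^{-1/2}\sum_{i=1}^sX_i^{(2^K)},\qquad
 \xi':=n^{-1/2}\sum_{i=n+1}^{n+s}X_i^{(2^K)} .
\]
As $2^K=o(n)$, these two variables are i.i.d. By \eqref{eq:mu}, they are
$\F(U)$-measurable for a small set $U$. So by \eqref{eq:conc}, the
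probability in \eqref{eq:two} is at most $Cr\,\PP\{|\xi-\xi'|\leq2r\}$. We
claim that
\begin{equation}\label{eq:d1}
 \PP\{|\xi-\xi'|\leq2r\}\leq Cr\sqrt{n/s}+CJ^Ds^{1-q/2}.
\end{equation}
This is trivial for bounded $s$. Otherwise, write
$\sqrt{n/s}\,\xi=S_K(b')$ with $b':=s^{-1/2}\one_{\Lambda_s}$. These
weights satisfy \eqref{eq:var}. Let $K'$ be their own truncation level. By
Proposition~\ref{prop:W}, $\PP\{|S_{K'}(b')-z|\leq u\}\leq Cu$ for all $z$
and all $u\geq s^{1-q/2}$. By \eqref{eq:tail} and \eqref{eq:K},
$\norm{S_K(b')-S_{K'}(b')}_2\leq CJ^Ds^{1-q/2}$. Thus \eqref{eq:d1}
follows from \ref{T:pert}. Its average over $s<L$ is at most
$C(r+J^D\Ly)\leq CJ^Dr$, which gives \eqref{eq:two} because
$|Q|\geq\kappa N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proofmain}

Write $Z_Q:=Z_Q(b)$, and put
\[
 R:=S(b)-W=\sum_{k>K}\sum_{Q\in\D_k}Z_Q,\qquad
 \Omega:=\sum_{k>K}\omega_k .
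\]
Since $V_K\geq\sqrt N$, $\Omega$ is at most a constant times the sum in
\eqref{eq:main}. By \eqref{eq:tail} and \eqref{eq:K},
$\norm R_2\leq CJ^D\Ly\Omega$. The standard deviations of $S(b)$ and $W$
differ by at most $\norm R_2$. So Proposition~\ref{prop:W} gives
\begin{equation}\label{eq:reduction}
 \Delta(b)\leq C\Ly+C\norm R_2+\sup_x\PP\{|W-x|\leq|R|\}.
\end{equation}

In cases (i) and (ii), we shall prove that for all $x$ and all
$r\geq\Ly$,
\begin{equation}\label{eq:local}
 \E\big[|R|\one_{\{|W-x|\leq r\}}\big]\leq CJ^Dr\Ly\Omega .
\end{equation}
Fix a level $k>K$.

\emph{Light cubes.} We have $\sum_{Q\in\D_k}\mu(Q^{[3]})\leq C$. Hence the
light cubes of level $k$ can be divided into at most $C$ groups, in each
of which the sum of the $\mu(Q^{[3]})$ is at most $\sigma_0^2/2$. Let $Z$
be the sum of the $Z_Q$ over one group, and $U$ the union of the
corresponding sets $Q^{[1]}$. Then $Z$ is $\F(U)$-measurable, and $U$ is
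small since $4\cdot2^K\leq2\cdot2^k$. By \eqref{eq:conc}, \eqref{eq:L2}
and \eqref{eq:K},
\[
 \E\big[|Z|\one_{\{|W-x|\leq r\}}\big]\leq Cr\,\E|Z|
 \leq Cr\omega_kV_k^{1-q/2}\leq CJ^Dr\Ly\omega_k .
\]

\emph{Heavy cubes.} Let $Q\in\D_k$ be heavy, let $L$ be given by
Proposition~\ref{prop:two}, and put
\[
 H:=\Big(\sum_{i\in Q+\Lambda_L}Y_{k,i}^2\Big)^{1/2},\qquad
 \text{so that}\quad
 \norm H_2\leq C\omega_kV_k^{1-q/2}=C\omega_k\Ly\,(|Q|/N)^{1-q/2}.
\]
For every $s\in\Lambda_L$, the variable
$Z_{Q,s}:=\sum_{i\in Q}b_iY_{k,i+s}$ satisfies $|Z_{Q,s}|\leq H$. By
stationarity, $(Z_{Q,s},W_s)$ has the law of $(Z_Q,W)$. Averaging over
$s$, we obtain
\[
 \E\big[|Z_Q|\one_{\{|W-x|\leq r\}}\big]\leq\E[HO]\leq\norm H_2\norm O_2,
 \qquad O:=\frac1{L^d}\sum_{s\in\Lambda_L}\one_{\{|W_s-x|\leq r\}}.
\]
By stationarity again, $\E O^2$ is at most the left hand side of
\eqref{eq:two}. The powers of $|Q|/N$ cancel, and
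$\norm H_2\norm O_2\leq CJ^Dr\Ly\omega_k$. Each level has at most $C$
heavy cubes, so summation over $k>K$ proves \eqref{eq:local}.

We now split according to the size of $|W-x|$. With $r$ running over the
numbers $2^j\Ly\leq2$, $j\geq1$,
\[
 \PP\{|W-x|\leq|R|\}\leq\PP\{|W-x|\leq\Ly\}
 +\sum_r\frac2r\,\E\big[|R|\one_{\{|W-x|\leq r\}}\big]+\PP\{|R|>1\}.
\]
There are at most $C\log N$ values of $r$. By \eqref{eq:conc} and
\eqref{eq:local}, the right hand side is at most $C\Ly(1+J^D\Omega)$. In
view of \eqref{eq:reduction}, this proves \eqref{eq:main}. If
$\theta_2(m)=O(m^{-d(q-1)/2-\eta})$, the sum in \eqref{eq:main} is
$O(N^{-\eta/(2d)})$, which absorbs the logarithm. This completes (i) and
(ii).

In case (iii), take $r:=\Ly+\norm R_2^{2/3}$. By \eqref{eq:conc} and
Chebyshev's inequality,
$\PP\{|W-x|\leq|R|\}\leq Cr+\norm R_2^2/r^2\leq Cr$. By \eqref{eq:tail},
$\norm R_2=O(V_K^{-\alpha})$. Since $2\alpha/3>q/2-1$, we have
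$r=O(\Ly)$, and (iii) follows from \eqref{eq:reduction}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:Giraudo}]
We have $d/2+\alpha>d(q-1)/2$, $\theta_q\leq\theta_p$ and
$d(1-1/p)+\beta>d(1-1/q)$. So the terms of \eqref{eq:Theta} decay
geometrically. Put $v:=\norm{S(b)}_2/|b|_2$. If $v<\sigma/2$, the bound is
trivial. Otherwise Theorem~\ref{thm:main} gives \eqref{eq:BE}, and
$\sup_x|\Phi(x/v)-\Phi(x/\sigma)|\leq C|v^2-\sigma^2|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

In this subsection, constants may depend on the field and on
$d,p,q,\alpha,\beta$.

\emph{Upper bound.} Let $2<q<2+2\varrho$. Then $q<\min\{p,3\}$ and
$d/2+\alpha>d(q-1)/2$. By H\"older's inequality,
\[
 \theta_q(m)^q\leq\theta_2(m)^{\frac{2(p-q)}{p-2}}
 \theta_p(m)^{\frac{p(q-2)}{p-2}}=O\big(m^{-d(q-1)-\eta}\big),\qquad
 \eta:=\frac{2\alpha(p-q)+p\beta(q-2)}{p-2}.
\]
We have $\eta>0$, because $(q-2)(2\alpha+p\beta^-)<2(p-2)\alpha$. Thus the
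terms of \eqref{eq:Theta} decay geometrically, and part (i) follows from
Theorem~\ref{thm:main}.

\emph{Lower bound.} Let $n$ be a large power of $2$ and $N:=n^d$. Let
$v:=N^{-1/2}\norm{S(\one_{\Lambda_n})}_2$, which is bounded for any field
in $\mathcal C$ by \eqref{eq:tail}. Let $\varphi$ be the characteristic
function of the standardized sum. Fix a smooth nonzero function $g\geq0$
supported in $[1,2]$. The function $x\mapsto\int g(t)e^{\ii tx}dt$ has an
integrable derivative, so
\begin{equation}\label{eq:test}
 \Big|\int g(t)\big(\varphi(t)-e^{-t^2/2}\big)dt\Big|
 \leq C\Delta(\one_{\Lambda_n}).
\end{equation}
Each field below is the sum of an i.i.d. field of variance one and of a
field uncorrelated with it. Hence \eqref{eq:var} holds with $\sigma_0=1$,
and $1\leq v\leq C$.

\emph{Case 1: $\varrho=1/2$.} Take independent symmetric signs. Their sum
has an atom of order $N^{-1/2}$.

\emph{Case 2: $\varrho=\alpha/d<1/2$.} We use a third cumulant, as
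Proposition~3.2 of \cite{Jirak26} does for $d=1$. Let the $\eps_j$ be
standard normal, let $\phi_{k,i}$ be $V_k^{-1/2}$ times the indicator of
$i+[0,2^k)^d$, and put
\[
 X_i:=\eps_i+\sum_{k\geq0}V_k^{-1/2-\varrho}
 \big(\langle\phi_{k,i},\eps\rangle^2-1\big).
\]
Then $\theta_p(m)=O(m^{-d/2-\alpha})$, so the field is in $\mathcal C$. We
have
$N^{-1/2}S(\one_{\Lambda_n})=\langle w,\eps\rangle
+\langle\eps,M\eps\rangle-\tr M$, where $w:=N^{-1/2}\one_{\Lambda_n}$ and
$M$ is the positive trace class operator
\[
 M:=N^{-1/2}\sum_{k\geq0}V_k^{-1/2-\varrho}
 \sum_{i\in\Lambda_n}\phi_{k,i}\otimes\phi_{k,i}.
\]
The inner sum has operator norm at most $\min\{V_k,N\}$, whence
$\norm M\leq CN^{-\varrho}$. The term with $2^k=n$ gives
$\langle w,Mw\rangle\geq\kappa N^{-\varrho}$. Diagonalizing $M$, we find
for $|t|\leq2$ and large $n$,
\[
 \log\varphi(t)=-\frac{t^2}2+\sum_{j\geq3}c_j\Big(\frac{\ii t}v\Big)^j,
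 \qquad
 c_j:=\frac{2^{j-1}}j\tr M^j+2^{j-3}\langle w,M^{j-2}w\rangle .
\]
Since $v^2=1+2\tr M^2$ is bounded, $0\leq c_j\leq C(2\norm M)^{j-2}$.
Moreover $c_3\geq\kappa N^{-\varrho}$. Therefore
$\operatorname{Im}\varphi(t)=-c_3(t/v)^3e^{-t^2/2}+O(N^{-2\varrho})$
uniformly on $[1,2]$, and \eqref{eq:test} gives
$\Delta(\one_{\Lambda_n})\geq\kappa N^{-\varrho}$.

\emph{Case 3: $\varrho=(p-2)\alpha/(2\alpha+p\beta^-)$.} For $k\geq1$, put
$m_k:=\lceil V_k^{\varrho/(2\alpha)}\rceil$ if $\beta\leq0$, and $m_k:=1$
if $\beta>0$. As $\varrho\leq\alpha/d$, we have
$m_k\leq\lceil2^{k/2}\rceil$. Let $\pi_k:=k^{-2p}V_k^{-1-\varrho}$. Let
$\xi_{k,j}$ be the difference of two independent Poisson variables of mean
$\pi_k/2$, and let $\zeta_j$ be standard normal, all these variables being
independent. The innovation at $j$ is $(\zeta_j,(\xi_{k,j})_{k\geq1})$,
which can be encoded by one real variable. Define
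\[
 X_i:=\zeta_i+\sum_{k\geq1}U_{k,i},\qquad
 U_{k,i}:=V_k^{1/2}m_k^{-d}\sum_{j\in i+[0,m_k)^d}\xi_{k,j}.
\]
The last sum is bounded in absolute value by a Poisson variable of mean
$m_k^d\pi_k\leq1$. So for $u\in\{2,p\}$,
\[
 \E|U_{k,0}|^u\leq Ck^{-2p}V_k^{u/2-1-\varrho}m_k^{-d(u-1)} .
\]
Note that $p/2-1-\varrho=\varrho p\beta^-/(2\alpha)$. For both choices of
$m_k$, it follows that
\[
 \norm{U_{k,0}}_2\leq Ck^{-2}m_k^{-d/2-\alpha},\qquad
 \norm{U_{k,0}}_p\leq Ck^{-2}m_k^{-d(1-1/p)-\beta}.
\]
Only the $k$ with $m_k>m$ contribute to $X_0-X_0^{(m)}$, so the field is
in $\mathcal C$.

The standardized sum is symmetric and infinitely divisible. If $\nu$ is
its L\'evy measure, then
\[
 \varphi(t)=e^{-t^2/2}\exp\int\Big(\cos tx-1+\frac{t^2x^2}2\Big)\nu(dx),
\]
and the integrand is positive for $tx\neq0$. Let $n=2^k$. At least
$(n-m_k)^d\geq\kappa N$ of the variables $\xi_{k,j}$ enter the
standardized sum with the coefficient $1/v$. Hence
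$\nu(\{-1/v,1/v\})\geq\kappa N\pi_k$, and
$\varphi(t)-e^{-t^2/2}\geq\kappa k^{-2p}N^{-\varrho}$ on $[1,2]$. By
\eqref{eq:test}, this proves (ii). \qed

\end{document}
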